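# Stagnation and the critical sample size of two-dimensional semi-randomized Kaczmarz methods for coherent linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-row Kaczmarz methods with random pairs remain fast when the rows of an $m\times n$ matrix are nearly parallel. We ask whether this survives when the pair consists of the two largest residuals, as in the methods TSRK and TSRKS of Li, Xiao and Zhang. We prove that it does not. On nearly equiangular coherent systems, one pair of residuals with equal signs traps TSRK forever, after which its second row is almost useless. For almost every shape of the cluster of rows, projecting onto the $q$ largest residuals overcomes coherence if and only if $q>n/2$. For random rows at angle about $\varepsilon$ from an axis, TSRKS has a critical sample size of $m/n$, up to logarithms. Below it, $O(n\log n)$ iterations halve the error when $m$ is polynomial in $n$, whatever the value of $\varepsilon$. For a sampling fraction $\eta\le1/2$, the worst-case count is $\min\{\varepsilon^{-2},(1-\eta)^{-n/2}\}$, up to polynomial factors and an arbitrarily small loss in the exponent. Pairing the largest signed residual with the smallest removes the obstruction at the same cost.

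## 1. Introduction

Consider the consistent linear system

$$Ax=b,\tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has rows $a_1^T,\dots,a_m^T$ and rank $n\ge4$. We denote its solution by $x_\star$. Our interest is in *coherent* systems, whose rows are nearly parallel.

The Kaczmarz method [8] projects the current iterate onto one equation at a time. Strohmer and Vershynin [17] obtained a linear rate by choosing the equation at random. Later methods favor large residuals. Among them are the greedy randomized method [1], the sampling Kaczmarz–Motzkin method [3], and the semi-randomized Kaczmarz (SRK) method [6], which takes the largest normalized residual. For one-row methods, Haddock and Ma [4] showed how a larger sample improves the convergence bound.

One-row methods are slow on coherent systems. For this reason, Needell and Ward [14] proposed projecting onto the intersection of two random hyperplanes. Recently, Li, Xiao and Zhang [11] combined two-row projections with greedy selection. Their method TSRK uses the two largest normalized residuals, and TSRKS uses the two largest in a simple random sample of $\eta m$ rows. They report roughly half as many iterations as for the one-row versions, and they regard sampling as a way to save work at the price of a slightly worse convergence factor. Their bounds for these methods contain the factor $\lambda_{\min}(A^TA)-\|a_i\|^2$, which is negative once the rows are sufficiently close to parallel.

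This leaves a natural question: *does the greedy pair keep the robustness to coherence for which two-row projections were introduced, and how does the answer depend on the sample size?*

The closest earlier results are the following. Jin and Li [7] observed numerically that a Gauss–Seidel method updating the two largest coordinates slows down on coherent matrices. That method does not perform the exact two-dimensional projection, and their remedy is to reuse the preceding index. Tu et al. [18] proved that a fixed partition can be arbitrarily slower than random blocks, but a fixed partition does not adapt to the residual. Blocks of largest residuals occur in [15, 20] and in the super greedy algorithm of Liu and Temlyakov [13], which is analyzed for incoherent dictionaries. Ke and Luo [9] treat nearly singular systems by an additional correction step. We know of no earlier lower bound for the greedy pair on coherent systems, and of no earlier threshold in the sample size or block size.

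The mechanism behind our results is simple. Two nearly parallel rows are useful because their span contains their difference. The resulting progress is governed by the *difference* of their residuals. The greedy rule tends to select residuals that are nearly equal, and its own projections create such ties. We prove that this traps TSRK, that blocks of up to $n/2$ rows can be trapped in the same way, and that a sample escapes the trap by missing the tied rows. Sampling can therefore reduce the number of iterations by an unbounded factor.

Section 2 fixes the notation and collects the tools. Section 3 contains the stagnation theorem, the two thresholds and a corrected selection rule. Section 4 gives two examples, and Section 5 concludes.

## 2. Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, and $c,C$ are positive constants, absolute unless stated otherwise. Put

$$e_k=x_k-x_\star,\qquad r_k=Ae_k,\qquad \Gamma_k=\|e_k-e_{k+1}\|^2 .$$

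All the greedy methods above that we analyze are cases of one scheme.

**Algorithm 2.1** (sample size $s$, block size $q$, with $2\le q\le s\le m$). For $k=0,1,2,\dots$:

1. Rank the rows by decreasing $|b_i-a_i^Tx_k|/\|a_i\|$, breaking ties by index.
2. Draw a uniformly random set $\Phi_k$ of $s$ rows.
3. Let $S_k$ consist of the $q$ best-ranked rows in $\Phi_k$.
4. Let $x_{k+1}$ be the orthogonal projection of $x_k$ onto $\{x:a_i^Tx=b_i,\ i\in S_k\}$.

Only the residuals in $\Phi_k$ have to be evaluated. We write $\eta=s/m$. The case $q=2$ is TSRKS, the case $q=2$, $s=m$ is TSRK, and $q=s=2$ gives uniformly random pairs. Since each step is an orthogonal projection,

$$\Gamma_k=\|e_k\|^2-\|e_{k+1}\|^2.$$

The *halving time* $T$ is the least $k$ such that $\mathbb E\|e_k\|^2\le\frac14\|e_0\|^2$ for every $e_0$.

Algorithm 2.1 is invariant under rotations and row scalings. If the rows lie, up to sign, within the angle $\arctan\varepsilon$ of an axis, we may therefore assume that

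$$a_i=(1,\varepsilon g_i),\qquad g_i\in\mathbb R^d,\quad \|g_i\|\le1,\quad d=n-1,\quad 0<\varepsilon\le1.\tag{2.1}$$

The points $g_i$ describe the shape of the cluster, and $\varepsilon$ its size. Write $e_k=(-\varepsilon y_k,f_k)$ and $z_i=\langle g_i,f_k\rangle$. The $i$-th entry of $r_k$ is then $\varepsilon(z_i-y_k)$.

**Lemma 2.1.** *Assume (2.1) and let $i,j\in S_k$. Then*

$$y_{k+1}=\langle g_i,f_{k+1}\rangle,\qquad \|e_{k+1}\|^2\le2\|f_{k+1}\|^2,\tag{2.2}$$

$$\Gamma_k\ge\tfrac14(z_i-z_j)^2,\qquad \Gamma_k\ge\tfrac12\varepsilon^2(z_i-y_k)^2.\tag{2.3}$$

*Proof.* The $i$-th residual vanishes after the step, which gives (2.2). The span of the selected rows contains $a_i$ and $(0,g_i-g_j)$. Projecting $e_k$ onto these two vectors gives (2.3). ∎

In the *random model*, the $g_i$ in (2.1) are independent and uniform on the unit sphere, and $C_0\log m\le n\le m/C_0$ for a large constant $C_0$. "With high probability" means with probability at least $1-C/m$ over the $g_i$. We use four known facts.

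**(F1)** [2] For a unit vector $f$ and uniform $g$, the variable $X=\sqrt d\,\langle g,f\rangle$ has density $\varphi(x)\propto(1-x^2/d)^{(d-3)/2}$. This density is even, at most $1$, and nonincreasing on $[0,\infty)$. Moreover, $\mathbb P(X>x)\le e^{-x^2/2}$ for $x\ge0$.

**(F2)** [19, Theorems 5.39 and 5.58] Let a $k\times l$ matrix have independent isotropic sub-Gaussian rows, or independent isotropic sub-Gaussian columns of norm $\sqrt k$. Its least singular value is at least $\sqrt k-C\sqrt l-t$ with probability at least $1-2e^{-ct^2}$. The constants depend only on the sub-Gaussian norm.

**(F3)** [12, 5] Consider a class of sets of VC dimension $V$, and $m\ge Cp^{-1}(V\log(1/p)+\log m)$ independent points, where $p\le1/2$. With probability at least $1-1/m$, every set of probability at least $p$ has empirical frequency between $1/2$ and $3/2$ times its probability.

**(F4)** [16, Section 5.1] The mixed volume of polytopes $P_1,\dots,P_d\subset\mathbb R^d$ is positive if and only if there are segments, one in each $P_j$, with linearly independent directions. It is also a finite linear combination, over unit vectors $v$, of the $(d-1)$-dimensional mixed volumes of the faces of $P_2,\dots,P_d$ in direction $v$.

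## 3. Semi-randomized Kaczmarz methods on coherent systems

We first treat TSRK. We then determine the critical block size and the critical sample size, and finally modify the selection rule.

### 3.1. Stagnation of the two-dimensional semi-randomized method

In this subsection the rows have unit length and $\delta_{ij}=1-\langle a_i,a_j\rangle$ satisfies

$$\tfrac23\delta\le\delta_{ij}\le\delta\le\tfrac19\qquad(i\ne j)\tag{3.1}$$

for some $\delta>0$. Example 4.2 shows that this is typical of coherent rows in high dimension.

**Theorem 3.1.** *Assume (3.1). Suppose that at some iteration $k_0\ge1$, TSRK selects two nonzero residuals of the same sign. Then it does so at every later iteration, with alternating signs. Moreover, with $\gamma=\|r_{k_0}\|_\infty/\|e_{k_0}\|$, the following hold for $k\ge k_0$:*

1. $\|e_k\|\ge\frac16(1-\delta)^{k-k_0}\|r_{k_0}\|_\infty$;
2. $\Gamma_k\le(1+200\delta)\|r_k\|_\infty^2$ *whenever* $k-k_0\ge4\log(3/\delta)$;
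3. $\|e_k\|\ge\big(1-6\gamma^2/\delta-11\gamma\sqrt{k-k_0}\big)\|e_{k_0}\|$.

*Proof.* Suppose that the selected residuals have the common sign $\sigma$. Put $\xi=\sigma r_k$ and $\xi'=-\sigma r_{k+1}$. Write $S_k=\{i,j\}$, with $\xi_i=h_k+w_k$ and $\xi_j=h_k-w_k=:\ell_k$, where $0\le w_k<h_k$. The vectors $a_i\pm a_j$ are orthogonal, so

$$e_k-e_{k+1}=\sigma h_k\frac{a_i+a_j}{2-\delta_{ij}}+\sigma w_k\frac{a_i-a_j}{\delta_{ij}},\qquad \Gamma_k=\frac{2h_k^2}{2-\delta_{ij}}+\frac{2w_k^2}{\delta_{ij}}.\tag{3.2}$$

For $l\notin S_k$, taking the inner product with $a_l$ gives

$$\xi'_l=h_k-\xi_l-\alpha_lh_k+\omega_lw_k,\tag{3.3}$$

where, by (3.1),

$$\alpha_l=\frac{\delta_{il}+\delta_{jl}-\delta_{ij}}{2-\delta_{ij}}\in[0,\delta],\qquad \omega_l=\frac{\delta_{jl}-\delta_{il}}{\delta_{ij}}\in[-\tfrac12,\tfrac12].$$

Let $\nu_k=-\min_l\xi_l$. Since $k\ge1$, the vector $\xi$ vanishes on $S_{k-1}$. Hence $0\le\nu_k\le\ell_k$, and $S_{k-1}$ is disjoint from $S_k$. Outside $S_k$ we have $-\nu_k\le\xi_l\le\ell_k$, while $\xi'$ vanishes on $S_k$. Thus (3.3) yields

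$$-\delta h_k\le\xi'_l\le h_k+\nu_k+\tfrac12w_k\qquad\text{for all }l.$$

For the two indices $l\in S_{k-1}$ it yields

$$\xi'_l\ge(1-\delta)h_k-\tfrac12w_k\ge\tfrac7{18}h_k>\delta h_k .$$

The two entries of $\xi'$ of largest modulus are therefore positive. This proves the assertion on signs by induction. It also shows that

$$\ell_{k+1}\ge\max\{(1-\delta)\ell_k,\tfrac7{18}h_k\},\qquad 2w_{k+1}\le\delta h_k+\nu_k+w_k,\qquad \nu_{k+1}\le\delta h_k .\tag{3.4}$$

Since $\|e_k\|\ge\ell_k$ and $\|r_{k_0}\|_\infty\le2h_{k_0}$, assertion 1 follows.

Next, set $V_k=w_k+\nu_k$, so that $V_k\le h_k\le\ell_k+V_k$. By (3.4),

$$V_{k+1}\le\tfrac12V_k+\tfrac32\delta h_k.\tag{3.5}$$

Consequently $v_k=V_k/\ell_k$ satisfies $v_{k_0+1}\le12/7$ and $v_{k+1}\le\frac34v_k+\frac{27}{16}\delta$. For $k>k_0$ we obtain

$$v_k\le3(3/4)^{k-k_0}+7\delta .$$

In the range of assertion 2, this gives $w_k\le8\delta h_k$. Then (3.2) gives $\Gamma_k\le(1+\delta+192\delta)h_k^2$, as required.

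Finally, let $R=\|r_{k_0}\|_\infty$, and let all sums run over $k_0\le t<k$. Summing (3.5) gives $\sum w_t\le2R+3\delta\sum h_t$. By (3.2), $\sum h_t^2\le\sum\Gamma_t\le\|e_{k_0}\|^2$, and

$$\langle e_{k_0}-e_k,e_{k_0}\rangle\le R\sum\Big(2h_t+\frac{3w_t}{\delta}\Big)\le\frac{6R^2}{\delta}+11R\sqrt{k-k_0}\,\|e_{k_0}\|.$$

Assertion 3 follows from the Cauchy–Schwarz inequality. ∎

**Remark 3.2.** A step of SRK from $x_k$ lowers the squared error by exactly $\|r_k\|_\infty^2$. After a logarithmic transient, the second row thus adds only a fraction $O(\delta)$ to the progress made by the first. By assertion 1, the asymptotic convergence factor is at least $1-\delta$.

### 3.2. The critical block size

We now drop (3.1) and use the form (2.1). Let $0<\tau\le1/2$. We say that the points $g_i$ admit an *$(N,\tau)$-slab* if there are a unit vector $v$, numbers $y_-<y_+$ with $W=y_+-y_-$, and index sets $I_\pm$ of size at least $N$, such that

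$$\langle g_i,v\rangle=y_\pm\quad(i\in I_\pm),\qquad y_-+\tau W\le\langle g_i,v\rangle\le y_+-\tau W\quad\text{otherwise}.$$

The first lemma shows that a slab is a trap.

**Lemma 3.3.** *Suppose that there is an $(N,\tau)$-slab. Let $p$ be the probability that the sample contains fewer than $q$ of $N$ prescribed rows. Then Algorithm 2.1 satisfies*

$$T>\min\Big\{\frac{\tau^2}{128\,\varepsilon^2},\ \frac1{2p}\Big\}.$$

*If $q=2$, then $p\le N(1-\eta)^{N-1}$. If $s=m$ and $q\le N$, then $p=0$.*

*Proof.* Let $K\ge1$ be an integer not exceeding the minimum. In particular, $\varepsilon^2\le\tau^2/128$. The vectors $u_\pm=(-\varepsilon y_\pm,v)$ are orthogonal to the rows in $I_\pm$. Start from $e_0=u_-$, and let $\sigma_0,\sigma_1,\sigma_2,\dots$ be the signs $-,+,-,\dots$. With probability at least $1-Kp\ge1/2$, each $\Phi_k$ with $k<K$ contains at least $q$ rows of $I_{\sigma_{k+1}}$.

Put $D_k=\|f_k-v\|$. On this event, we prove by induction on $k\le K$ that

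$$|y_k-y_{\sigma_k}|\le D_k,\qquad D_k^2\le2k\varepsilon^2W^2.\tag{3.6}$$

Both statements hold for $k=0$. Assume them for some $k<K$, so that $D_k\le\tau W/8$. Rows in $I_{\sigma_{k+1}}$ then satisfy $|z_i-y_k|\ge(1-\tau/4)W$. All other rows satisfy $|z_i-y_k|\le(1-3\tau/4)W$. Since

$$1\ge\|a_i\|^{-1}\ge1-\tau/4\quad\text{and}\quad(1-\tau/4)^2>1-3\tau/4,$$

the rows in $I_{\sigma_{k+1}}$ outrank all others. Hence $S_k\subseteq I_{\sigma_{k+1}}$, and (2.2) gives the first statement for $k+1$. The projection fixes $u_{\sigma_{k+1}}$, so

$$D_{k+1}^2\le\|e_k-u_{\sigma_{k+1}}\|^2\le D_k^2+\varepsilon^2(W+D_k)^2\le D_k^2+2\varepsilon^2W^2 .$$

This proves (3.6).

As $W\le2$, we get $\|e_K\|\ge1-D_K\ge7/8$, whereas $\|e_0\|^2\le1+1/512$. Therefore $\mathbb E\|e_K\|^2\ge\frac38\|e_0\|^2$, and $T>K$.

Finally, a sample with fewer than two of $N$ rows misses some $N-1$ of them. The bound on $p$ follows by a union bound. ∎

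The second lemma shows that the method escapes when there cannot be many ties at both ends. For $2\le M\le m/2$ and $\rho>0$, call the points $g_i$ *$(M,\rho)$-separated* if, for every unit vector $f$, either the $M$ largest or the $M$ smallest of the numbers $\langle g_i,f\rangle$ span an interval of length at least $\rho$.

**Lemma 3.4.** *Let the $g_i$ be unit vectors and $(M,\rho)$-separated. Suppose that, for each $j<M$, the block contains the rows ranked $j$ and $j+1$ with probability at least $\kappa$. Then*

$$T\le Cm^3\rho^{-2}\min\{\kappa^{-1},\varepsilon^{-2}\}.$$

*Proof.* Condition on $e_k\neq0$, where $k\ge1$, and scale so that $\|f_k\|=1$. Then $\|e_k\|^2\le2$, and the rows are ranked by $|z_i-y_k|$.

Call an iterate *spread* if the $z$-values of its $M$ best-ranked rows span an interval of length at least $\rho/2$. In that case, two consecutively ranked rows among them differ by at least $\rho/(2M)$. By (2.3), the expected gain in the next step is at least $\kappa\rho^2/(16M^2)$.

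Suppose that $e_k$ is not spread. The best-ranked row $i$ has an extreme $z$-value, say the largest. The $M$ largest values then lie within $\rho/2$ of $z_i$, so the $M$ smallest span at least $\rho$. Thus the largest and the $M$-th largest of the numbers $|z_l-z_i|$ differ by at least $\rho$.

With probability at least $1/m$, we have $i\in S_k$. On this event, either $\Gamma_k\ge\rho^2/64$, or $\|f_{k+1}-f_k\|<\rho/8$. In the second case, (2.2) shows that

$$\langle g_l,f_{k+1}\rangle-y_{k+1}=\langle g_l-g_i,f_{k+1}\rangle$$

is within $\rho/4$ of $z_l-z_i$ for every $l$. Hence $e_{k+1}$ is spread. In all cases,

$$\mathbb E(\Gamma_k+\Gamma_{k+1})\ge\frac{\kappa\rho^2}{64m^3}.$$

Also, the best-ranked row always satisfies $|z_i-y_k|\ge\rho/2$, so (2.3) gives $\mathbb E\Gamma_k\ge\varepsilon^2\rho^2/(8m)$. Every two steps therefore multiply the mean square error by at most $1-\max\{\kappa,\varepsilon^2\}\rho^2/(128m^3)$. ∎

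Together, the lemmas identify the exact block size at which greedy selection overcomes coherence.

**Theorem 3.5.** *Consider Algorithm 2.1 with $s=m$ and rows (2.1).*

1. *For every choice of the $g_i$ such that $A$ has rank $n$, there is $c_g>0$, depending only on the $g_i$, such that $T>c_g\varepsilon^{-2}$ for all $q\le n/2$ and all $\varepsilon$.*
2. *Let $m\ge n+2$. For almost every choice of unit vectors $g_i$ and every $q>n/2$, the time $T$ is bounded uniformly in $\varepsilon$.*

*Proof.* Let $N=\lfloor n/2\rfloor$. The polytope $P=\operatorname{conv}\{g_i\}$ has nonempty interior. Apply (F4) with $P_1=P$, taking for $P_2,\dots,P_d$ a total of $N-1$ copies of $P$ and $d-N$ copies of $-P$. The mixed volume is positive, so the mixed volume of the faces is positive in some direction $v$.

By the criterion in (F4), the face of $P$ in direction $v$ has dimension at least $N-1$. The face of $P$ in direction $-v$ has dimension at least $d-N\ge N-1$. Each of these faces contains at least $N$ of the points. Taking all maximizers and all minimizers of $\langle g_i,v\rangle$ as $I_\pm$, we obtain an $(N,\tau)$-slab for some $\tau>0$. Lemma 3.3 gives assertion 1.

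For assertion 2, let $M=N+1$. Two disjoint sets of $M$ points provide $2M-2\ge d$ differences within the sets, and almost surely these span $\mathbb R^d$. Hence no unit vector $f$ makes both the $M$ largest and the $M$ smallest values equal. By compactness, the points are $(M,\rho)$-separated for some $\rho>0$. Apply Lemma 3.4 with $\kappa=1$. ∎

### 3.3. The critical sample size

We return to pairs. The slab in Theorem 3.5 suggests that a sample helps when it is likely to miss about $n/2$ given rows, that is, when $s\lesssim m/n$. The next theorem confirms this.

**Theorem 3.6.** *In the random model, fix $s\ge2$. With high probability, TSRKS has the following properties for all $\varepsilon$.*

1. *If $s\log s\le cm/n$, then*
$$\mathbb E\|e_{k+1}\|^2\le\Big(1-\frac{c}{n\log s}\Big)\mathbb E\|e_k\|^2\qquad(k\ge1).$$
*In particular, $T\le Cn\log s$.*
2. *If $s\ge C(m/n)\log m\,\log(n/\varepsilon)$, then $T>1/(2048\,\varepsilon^2)$.*

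*Proof.* The sets $\{g:|\langle g,f\rangle-y|>t\}$ are unions of two half-spaces, so they have VC dimension $O(n)$. Under the hypothesis of assertion 1, (F3) applies to them with $p=1/(8s)$. Assume its conclusion, and scale $e_k$ so that $\|f_k\|=\sqrt d$. Then $\|e_k\|^2\le2d$.

Let $X$ be as in (F1), and define $t_0$ by $\mathbb P(X>t_0)=1/(4s)$. Then $0<t_0\le\sqrt{2\log4s}\le\sqrt d/2-1$. On $[0,\sqrt d/2]$ we have $-\varphi'(x)/\varphi(x)\le4x/3$. Hence $\varphi\ge\varphi(t_0)/4$ on $[t_0,t_0+1/(1+t_0)]$, which gives

$$\varphi(t_0)\le(1+t_0)/s.$$

Choose $t_1<t_2$ such that

$$\mathbb P(|X-y_k|>t_1)=\frac1{4s},\qquad \mathbb P(|X-y_k|>t_2)=\frac1{8s}.$$

Necessarily $y_k+t_1\ge t_0$ and $y_k-t_1\le-t_0$. Therefore $1/(8s)\le2\varphi(t_0)(t_2-t_1)$, and

$$t_2-t_1\ge\frac1{16(1+t_0)}\ge\frac{c}{\sqrt{\log s}}.$$

Let $J_j=\{i:|z_i-y_k|>t_j\}$. By (F3), $|J_1|\le3m/(8s)$ and $|J_2|\ge m/(16s)$. The probability that $\Phi_k\cap J_1$ is a single row, belonging to $J_2$, is at least

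$$|J_2|\,\frac sm\Big(1-|J_1|\frac sm\Big)\ge\frac1{32}.$$

On this event, the two selected $z$-values differ by at least $t_2-t_1$. Assertion 1 now follows from (2.3).

For assertion 2, let $N=\lfloor d/(128\log m)\rfloor$. By (F2), with high probability the matrix with columns $g_1,\dots,g_{2N}$ has least singular value at least $1/2$. Let $f$ be the least-norm vector with $\langle g_i,f\rangle=1$ for $i\le N$ and $\langle g_i,f\rangle=-1$ for $N<i\le2N$. Then $\|f\|^2\le8N$, and $f$ is independent of the remaining points. By (F1), for $i>2N$,

$$\mathbb P\big(|\langle g_i,f\rangle|>\tfrac12\big)\le2e^{-d/(64N)}\le2m^{-2}.$$

With high probability there is thus an $(N,1/4)$-slab. The hypothesis on $s$ gives $2Ne^{-\eta(N-1)}\le\varepsilon^2$, and Lemma 3.3 completes the proof. ∎

We next determine how fast the iteration count grows beyond the threshold. Put

$$\Lambda=\min\{\varepsilon^{-2},\,(1-\eta)^{-n/2}\}.$$

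**Theorem 3.7.** *For every $\beta\in(0,1)$ there is $C_\beta$ with the following property. In the random model with $C_0\ge C_\beta$, with high probability, TSRKS satisfies*

$$m^{-C_\beta}\Lambda^{1-\beta}\le T\le m^{C_\beta}\Lambda^{1+\beta}$$

*simultaneously for all $0<\varepsilon\le1$ and $2\le s\le m/2$.*

*Proof.* **Lower bound.** Let $f^*$ maximize the first coordinate over the polytope

$$Q=\{f:|\langle g_i,f\rangle|\le1\text{ for all }i\}.$$

Let $f^{(i)}$ be the maximizer when constraint $i$ is deleted. By rotation invariance, these maximizers are almost surely unique. In particular, $f^*$ is a vertex, so at least $d$ constraints are active there.

Multiplying the $g_i$ by independent random signs changes neither their distribution nor $Q$. The active constraints are therefore assigned the values $+1$ and $-1$ by independent fair coins. By Hoeffding's inequality, with high probability each value occurs at least $N=\lceil(1-\beta)n/2\rceil+1$ times.

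To obtain a margin, we use a deletion argument familiar from smoothed analysis. If constraint $i$ is inactive, then $f^*=f^{(i)}$, and $f^{(i)}$ is independent of $g_i$. Given $f^{(i)}$, the variable $|\langle g_i,f^{(i)}\rangle|$ has a nonincreasing density. It therefore lies in $(1-m^{-2},1)$ with probability at most $m^{-2}$. A union bound yields an $(N,m^{-2}/2)$-slab with high probability. By Lemma 3.3,

$$T>\min\Big\{\frac1{512m^4\varepsilon^2},\ \frac{(1-\eta)^{-(1-\beta)n/2}}{2m}\Big\},$$

which proves the lower bound.

**Upper bound.** Let $M=\lfloor(1+\beta/2)n/2\rfloor$ and $\rho=m^{-20/\beta}$. For large $C_\beta$, we have $M\le n$ and $2M-(n+1)\ge\beta n/4$.

Suppose that the points are not $(M,\rho)$-separated. Then there are a unit vector $f$, disjoint sets $I_\pm$ of size $M$, and numbers $y_\pm\in[-1,1]$, with $|\langle g_i,f\rangle-y_\pm|\le\rho$ on $I_\pm$. Round $f$ and $y_\pm$ to $\rho$-nets, for which there are at most $(3/\rho)^{n+1}$ choices in total. The inequalities remain true with $3\rho$ in place of $\rho$. For fixed net points, each has probability at most $6\sqrt d\,\rho$ by (F1). The probability of failure is thus at most

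$$(3/\rho)^{n+1}m^{2M}(6\sqrt d\,\rho)^{2M}\le m^{4n}\rho^{\beta n/4}=m^{-n}.$$

For $j<M$, the rows ranked $j$ and $j+1$ are selected if the sample contains both and misses the $j-1$ better ones. This has probability at least

$$m^{-2}\Big(1-\frac s{m-M}\Big)^M.$$

Since $m\ge C_\beta n$, we have $s/(m-M)\le(1+\beta/6)\eta$. For $\eta\le1/2$, Bernoulli's inequality gives $1-(1+\beta/6)\eta\ge(1-\eta)^{1+\beta/3}$. We may therefore take

$$\kappa=m^{-2}(1-\eta)^{(1+\beta)n/2}$$

in Lemma 3.4, and the upper bound follows. ∎

**Remark 3.8.** Let $m$ be polynomial in $n$ with $m/n\to\infty$, and fix $\eta$, for instance at one of the values $0.1$ and $0.01$ used in [11]. Theorem 3.7 gives $\log T=(1+o(1))\log\Lambda$ whenever $\log(1/\varepsilon)/\log m\to\infty$. For sufficiently coherent rows, $T$ is then exponential in $n$. On the same matrices, a sample of bounded size needs only $O(n)$ iterations.

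### 3.4. A two-dimensional method with the extreme residuals

The trap disappears if the residuals keep their signs. The following rule is the analogue of the maximal violating pair used for support vector machines [10]. It has the same cost per iteration as TSRKS.

**Algorithm 3.1.** With the rows scaled as in (2.1), draw a uniformly random set of $s\ge2$ rows. Project onto two distinct rows of this set that have the largest and the smallest value of $b_i-a_i^Tx_k$.

**Theorem 3.9.** *Let $\lambda$ be the least eigenvalue of $\Sigma=\frac1m\sum_i(g_i-\bar g)(g_i-\bar g)^T$, where $\bar g$ is the mean of the $g_i$. For all $s$ and $\varepsilon$, Algorithm 3.1 satisfies*

$$\mathbb E\|e_{k+1}\|^2\le(1-\lambda/4)\,\mathbb E\|e_k\|^2\qquad(k\ge1).$$

*In the random model, $\lambda\ge1/(2n)$ with high probability, so that $T\le Cn$.*

*Proof.* The selected pair maximizes $|z_i-z_j|$ over the sample. A uniform pair from the sample is a uniform pair of distinct rows. By (2.3) and (2.2), conditionally on $e_k$,

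$$\mathbb E\Gamma_k\ge\frac14\cdot\frac{2m}{m-1}f_k^T\Sigma f_k\ge\frac\lambda4\|e_k\|^2 .$$

In the random model, apply (F2) to the isotropic rows $(1,\sqrt d\,g_i)$. With high probability, $\frac1m\sum_i(\langle g_i,f\rangle-y)^2\ge\|f\|^2/(2d)$ for all $f$ and $y$. Taking $y=\langle\bar g,f\rangle$ gives the bound on $\lambda$. ∎

For $s=2$, this is the method with uniformly random pairs. Random blocks of size two thus achieve what, by Theorem 3.5, greedy blocks achieve only above size $n/2$.

## 4. Examples

Both examples are derived analytically.

**Example 4.1.** Let $0<t<1$ and

$$A=\begin{pmatrix}1&t&t&t\\1&t&-t&-t\\1&-t&t&-t\\1&-t&-t&t\end{pmatrix},\qquad e_0=(t,1,0,0).$$

Then $r_0=(2t,2t,0,0)$. TSRK alternates between the pairs $\{1,2\}$ and $\{3,4\}$, and

$$e_k=\Big(\frac{1-t^2}{1+t^2}\Big)^k\big((-1)^kt,1,0,0\big).$$

For a uniformly random pair, the mean of the projector onto the span of the pair is

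$$\operatorname{diag}\Big(\frac1{1+t^2},\omega,\omega,\omega\Big),\qquad \omega=\frac13+\frac{t^2}{3(1+t^2)}.$$

Each step therefore multiplies the mean square error by at most $2/3$. For $t=10^{-2}$, reducing the error by the factor $10^{-6}$ takes $69\,078$ iterations of TSRK. Random pairs need at most $69$ iterations for the same reduction in root mean square.

**Example 4.2.** This example shows that TSRK is trapped from a typical start. Take the random model with $\varepsilon\le0.3$ and $x_0=0$. Let $x_\star$ be standard Gaussian and independent of $A$, as in the synthetic tests of [11]. We claim that, with probability at least $1-2\varepsilon\sqrt{\log m}-C/m$, Theorem 3.1 applies with $k_0=1$, and TSRK needs at least

$$\frac{c\,n}{\varepsilon^2\log m}$$

iterations to halve the error.

To prove this, put $L=2\sqrt{\log m}$. We may assume $\varepsilon L<1$. Write $e_0=(\zeta,f_0)$ and $z_i=\langle g_i,f_0\rangle$. By (F1) and standard Gaussian and binomial tail bounds, the following hold with the stated probability:

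- $|\langle g_i,g_j\rangle|\le1/5$ for all $i\ne j$;
- $\max_i|z_i|\le L$, $\ \varepsilon L<|\zeta|\le L$, and $\|f_0\|^2\ge n/2$;
- at least two of the $z_i$ exceed $3$, and at least two are below $-3$.

After normalizing the rows, (3.1) holds with $\delta=1.2\,\varepsilon^2/(1+\varepsilon^2)\ge\varepsilon^2$. The initial residuals $(\zeta+\varepsilon z_i)/\sqrt{1+\varepsilon^2}$ all have the same sign. In the notation of Theorem 3.1, we have $h_0\le2L/\sqrt{1+\varepsilon^2}$ and $w_0\le\varepsilon L$. Two rows $l$ satisfy

$$\ell_0-\xi_l\ge\frac{6\varepsilon}{\sqrt{1+\varepsilon^2}}>2\delta h_0 .$$

By (3.3), these two rows have $\xi'_l>\delta h_0$, while all rows have $\xi'_l\ge-\delta h_0$. The pair selected at iteration $1$ therefore has equal signs.

Formulas (3.3) and (3.2) also give $\|r_1\|_\infty\le4\varepsilon L$ and $\Gamma_0\le11L^2$. Since $n\ge C_0\log m$, it follows that

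$$\|e_1\|\ge0.9\|e_0\|,\qquad \gamma\le C\varepsilon L/\sqrt n,\qquad 6\gamma^2/\delta\le0.1.$$

Assertion 3 of Theorem 3.1 proves the claim.

For comparison, the one-row bound of [17], combined with (F2), gives $O(n/\varepsilon^2)$ iterations on these matrices. TSRK improves on this by at most a factor $O(\log m)$, whereas random pairs need only $O(n)$ iterations.

## 5. Conclusions

We have studied how selection by largest residuals interacts with coherence. The main findings are as follows.

- On nearly equiangular coherent systems, one pair of residuals with equal signs traps TSRK permanently. In the random model with $\varepsilon\sqrt{\log m}$ small, this happens at once from a typical start.
- For almost every cluster shape, blocks of largest residuals are robust to coherence exactly when they contain more than $n/2$ rows.
- In the random model, TSRKS has the critical sample size $m/n$, up to logarithms. Beyond it, the halving time is governed by $\min\{\varepsilon^{-2},(1-\eta)^{-n/2}\}$, and the constant $1/2$ in the exponent is sharp.
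- Selecting the largest and the smallest signed residual gives a rate independent of the coherence for every sample size.

The lower bounds for $s<m$ and for $q>2$ concern the worst initial error. We have not proved that they hold for a typical one.

## References

[1] Z.-Z. Bai and W.-T. Wu, On greedy randomized Kaczmarz method for solving large sparse linear systems, *SIAM J. Sci. Comput.* 40 (2018).

[2] K. Ball, An elementary introduction to modern convex geometry, in *Flavors of Geometry*, Cambridge University Press, 1997.

[3] J. A. De Loera, J. Haddock and D. Needell, A sampling Kaczmarz–Motzkin algorithm for linear feasibility, *SIAM J. Sci. Comput.* 39 (2017).

[4] J. Haddock and A. Ma, Greed works: an improved analysis of sampling Kaczmarz–Motzkin, arXiv:1912.03544.

[5] S. Har-Peled and M. Sharir, Relative $(p,\varepsilon)$-approximations in geometry, *Discrete Comput. Geom.* 45 (2011).

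[6] Y. Jiang, G. Wu and L. Jiang, A semi-randomized Kaczmarz method with simple random sampling for large-scale linear systems, *Adv. Comput. Math.* 49 (2023).

[7] L.-L. Jin and H.-B. Li, Greedy double subspaces coordinate descent method via orthogonalization, arXiv:2203.02153.

[8] S. Kaczmarz, Angenäherte Auflösung von Systemen linearer Gleichungen, *Bull. Int. Acad. Polon. Sci. Lett. A* 35 (1937).

[9] Y. Ke and H. Luo, Robust Kaczmarz methods for nearly singular linear systems, arXiv:2602.21916.

[10] S. S. Keerthi, S. K. Shevade, C. Bhattacharyya and K. R. K. Murthy, Improvements to Platt's SMO algorithm for SVM classifier design, *Neural Comput.* 13 (2001).

[11] T. Li, M.-L. Xiao and X.-F. Zhang, Two-dimensional greedy randomized Kaczmarz methods for solving large-scale linear systems, arXiv:2506.20940.

[12] Y. Li, P. M. Long and A. Srinivasan, Improved bounds on the sample complexity of learning, *J. Comput. System Sci.* 62 (2001).

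[13] E. Liu and V. N. Temlyakov, Super greedy type algorithms, arXiv:1010.5423.

[14] D. Needell and R. Ward, Two-subspace projection method for coherent overdetermined systems, *J. Fourier Anal. Appl.* 19 (2013).

[15] J. Nutini, I. Laradji and M. Schmidt, Let's make block coordinate descent converge faster, arXiv:1712.08859.

[16] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.

[17] T. Strohmer and R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, *J. Fourier Anal. Appl.* 15 (2009).

[18] S. Tu, S. Venkataraman, A. C. Wilson, A. Gittens, M. I. Jordan and B. Recht, Breaking locality accelerates block Gauss–Seidel, arXiv:1701.03863.

[19] R. Vershynin, Introduction to the non-asymptotic analysis of random matrices, arXiv:1011.3027.

[20] G. Wu and Q. Chang, A semi-randomized block Kaczmarz method with simple random sampling for large-scale consistent linear systems, preprint, 2022.
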